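# The Time Horizon of the Moran Particle Approximation of the Robust Filter on a Compact Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral and Miclo approximate the robust nonlinear filter by a Moran system of $N$ particles driven by the current observation $Y_t$. They announce that, under stability assumptions, this scheme converges uniformly in time. We consider an elliptic signal on a compact manifold and a smooth sensor $h$ whose components are linearly independent modulo constants. The filter is then exponentially stable, yet uniform convergence always fails. The scheme is consistent at the times when $\operatorname{osc}(Y_t\cdot h)\le(1-\varepsilon)\log N$, and inconsistent when $\operatorname{osc}(Y_t\cdot h)\ge(1+\varepsilon)\log N$.

Our main result identifies what the particles compute beyond this threshold, for $Y_t$ of order $\log N$, under a one-well condition and a regular level condition on $Y_t\cdot h$. They approximate the law of the signal given the observations *and given that its whole past lies in the set* $\{Y_t\cdot h<\min(Y_t\cdot h)+\log N\}$.

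**Keywords:** Moran particle systems, robust filtering, Feynman-Kac formulae, long time behavior, Brunet-Derrida cutoff.

**A.M.S. codes:** 60G35, 60K35, 65C35, 93E11.

## 1 Introduction

### 1.1 Background and Motivations

The robust representation of the optimal filter [9] removes the stochastic integral from the Kallianpur-Striebel formula. What remains is an ordinary Feynman-Kac formula, whose drift and potential at time $t$ are functions of $Y_t$. In [12] and [11, sections 3 and 4.2], Del Moral and Miclo associate a Moran particle system with it. This scheme needs no discretization of the observation, and its error on a bounded time interval is of order $N^{-1/2}$.

At the end of section 1.2 of [11] they add that stability should make the convergence uniform in time. Their uniform estimate, Theorem 3.27, requires potentials that are bounded uniformly in time, whereas the robust potential is of order $|Y_t|^2$. The later uniform estimates with optimal rate do not apply either. Those of Rousset [16] and of Journel and Rousset [13] concern bounded potentials, and those of Del Moral, Gerber and Jasra [10] concern time homogeneous models.

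We find the exact threshold at which the scheme stops converging to the filter, and we describe its limit on the other side. No theorem of [11] is contradicted. Our results show that the boundedness hypothesis of Theorem 3.27 cannot be dispensed with in the application that motivated it.

Particle methods are known to fail by escape to infinity [7] or by degeneracy of importance weights [8]. Here the state space is compact, and in the regime of our main theorem the largest normalized weight tends to $0$. The weighted particles obey a law of large numbers, but its limit solves the filtering equation with a Dirichlet condition that is absent from the model.

The idea that a finite population acts as an absorbing barrier is due to Brunet and Derrida [6]. For homogeneous branching systems on the line it was made rigorous by Bérard and Gouéré [3] and by Maillard [15], the latter building on [4]. From these works we borrow the use of first and second moments on the two sides of a barrier. The results of [15] are much finer than a law of large numbers, but they assume that the system starts from its metastable profile. In our problem the barrier is a hypersurface which moves with a Brownian path, and the configuration cannot be prepared. The main new ingredient is a contraction inequality, Lemma 3.4, valid from every configuration. We know of no earlier long time analysis of the robust Moran scheme.

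### 1.2 A Motivating Example

Let the signal $S$ be a Brownian phase on $\mathbb R/2\pi\mathbb Z$, observed in standard white noise through $h=(\cos,\sin)$. Run the scheme up to time $t=s(\log N)^2$, with $s>0$ fixed, and let $N\to\infty$.

If $|Y_t|<\frac12\log N$, the particles approximate the optimal filter. If $|Y_t|>\frac12\log N$, they approximate the filter of a phase known never to have left the arc with center $\arg Y_t+\pi$ and half-length
$$\arccos\left(1-\frac{\log N}{|Y_t|}\right).$$
The second case has limiting probability $e^{-1/(24s)}$. These statements are checked in section 4.

### 1.3 Description of the Models

Let $E$ be a compact connected Riemannian manifold without boundary. The signal $S$ has generator $L=\frac12\Delta+\langle b,\nabla\cdot\rangle$, with $b$ smooth. Its initial law $\eta_0$ has full support, so that the conditional laws below are defined. The observation is
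$$Y_t=\int_0^th(S_s)\,ds+\beta_t,$$
where $\beta$ is an independent standard Brownian motion in $\mathbb R^q$. The sensor $h:E\to\mathbb R^q$ is smooth, and $y\cdot h$ is not constant for any $y\neq0$. We write $\|\cdot\|$ for the supremum norm and $\operatorname{osc}=\max-\min$.

For $y\in\mathbb R^q$ put
$$L^y=L-\langle\nabla(y\cdot h),\nabla\cdot\rangle,\qquad V^y=\tfrac12|\nabla(y\cdot h)|^2-y\cdot Lh-\tfrac12|h|^2,$$
so that
$$\mathcal A^yf\overset{\rm def.}{=}L^yf+V^yf=e^{y\cdot h}\left(L-\tfrac12|h|^2\right)(e^{-y\cdot h}f).\tag{1}$$

Given a continuous path $(y_t)$ with $y_0=0$, the particles $\xi^1_t,\dots,\xi^N_t$ move independently with generator $L^{y_t}$. In addition, particle $i$ jumps onto particle $j$ at rate $W^{y_t}(\xi^i_t,\xi^j_t)/N$. We allow any Borel rate satisfying the following condition.

$(\mathcal W)$ ***For some constant $C$ and all $y,x,x'$,***
$$0\le W^y(x,x')\le C(1+|y|^2),\qquad W^y(x,x')-W^y(x',x)=V^y(x')-V^y(x).$$

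The scheme of [11] corresponds to $W^y(x,x')=V^y(x')-\min V^y$. The minimal rate $(V^y(x')-V^y(x))_+$ is also covered. With $\eta^N_t=\frac1N\sum_i\delta_{\xi^i_t}$, the estimate of the filter is
$$\pi^N_t(f)=\frac{\eta^N_t(e^{y_t\cdot h}f)}{\eta^N_t(e^{y_t\cdot h})}.$$
In the filtering problem $y=Y$, and the initial particles are independent with law $\eta_0$.

For an open set $D\subset E$ define
$$R^D_{s,t}f(x)=\mathbb E_{s,x}\Big[f(S_t)\,e^{\int_s^th(S_r)\cdot dy_r-\frac12\int_s^t|h(S_r)|^2dr}\,;\ S_r\in D\text{ for }s\le r\le t\Big],$$
where the integral against $dy$ is defined by integration by parts. For a probability $\mu$ with $\mu(D)>0$, set
$$\Phi^D_{s,t}(\mu)=\frac{\mu R^D_{s,t}}{\mu R^D_{s,t}(1)},\qquad \pi^D_t=\Phi^D_{0,t}(\eta_0).$$
When $y=Y$, the measure $\pi^D_t$ is the law of $S_t$ given the observations and the event $S_{[0,t]}\subset D$. The optimal filter is $\pi_t=\pi^E_t$.

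Throughout, $\lambda=\log N$. For $v\in\mathbb R^q$ we put
$$H_v=v\cdot h-\min(v\cdot h),\qquad D(v)=\{H_v<1\}.$$
Let $\mathcal S$ be the set of vectors $v$ satisfying the following one-well condition.

$(\mathcal S)$ ***For all $v'$ near $v$, the level sets of $H_{v'}$ have zero volume and the sets $\{H_{v'}<c\}$, $c>0$, are connected.***

It holds when $v\cdot h$ is a Morse function with a single local minimum. The regular vectors form the open set $\mathcal R=\mathcal R_0\cup\mathcal R_1$, where
$$\mathcal R_0=\{v:\max H_v<1\},$$
$$\mathcal R_1=\{v\in\mathcal S:\ \max H_v>1,\ 1\text{ is not a critical value of }H_v\}.$$
For $v\in\mathcal R_0$ we have $D(v)=E$. For $v\in\mathcal R_1$, the set $D(v)$ is a proper smooth domain.

### 1.4 Outline and Contents

Section 2 shows that the conditioned filters $\pi^{D(v)}$ forget their initial law. Section 3 treats the particle system along deterministic observation paths and from arbitrary initial configurations.

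Section 4 contains the two filtering results. Theorem 4.1 says that $\pi^N_t$ is close to $\pi_t^{D(Y_t/\lambda)}$, uniformly in $t$, whenever $Y_t/\lambda$ lies in a given compact subset of $\mathcal R$. Theorem 4.2 gives the threshold for consistency and does not need $(\mathcal S)$.

## 2 Structural Properties of the Limiting Process

### 2.1 Dynamics Structure

A *window* is an interval $[t_0,t_0+T]$ on which time is counted from $t_0$. We write $z_s=y_{t_0+s}-y_{t_0}$, and $a$ denotes an upper bound for $|z|$ on $[0,T]$. Let $X$ be the diffusion with generators $L^{z_s}$, and let
$$Q^D_{s,t}f(x)=\mathbb E_{s,x}\Big[f(X_t)\,e^{\int_s^tV^{z_r}(X_r)dr}\,;\ X_{[s,t]}\subset D\Big].$$
Since $R^D$ depends only on the increments of $y$, Girsanov's theorem gives, as in [11, section 4.2],
$$R^D_{t_0,t_0+T}f=Q^D_{0,T}(e^{z_T\cdot h}f).\tag{2}$$

The drift of $L^{z_s}$ is $O(1+a)$ and $V^{z_s}=O(1+a^2)$. We use three classical facts. In the last two, $G$ is a smooth domain or $E$ itself.

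**(F1)** Let $\mathbb Q_x$ be the law of $X_{[0,T]}$ weighted by $\exp\int_0^TV^{z_r}(X_r)dr$, and let $P_x$ be the law of Brownian motion on $E$. By Girsanov's theorem and the Cauchy-Schwarz inequality, every event $\Gamma$ satisfies
$$e^{-CT(1+a^2)}P_x(\Gamma)^2\le\mathbb Q_x(\Gamma)\le e^{CT(1+a^2)}P_x(\Gamma)^{1/2}.$$

**(F2)** For $f\in C_c^\infty(G)$, the function $u_s=Q^G_{s,T}f$ is $C^{1,2}$ on $[0,T]\times G$. It solves $(\partial_s+\mathcal A^{z_s})u=0$ and vanishes on $\partial G$. Moreover $|u|+|\nabla u|$ is bounded in terms of $G$, $f$, $a$ and an upper bound for $T$. This is the $W^{1,2}_p$ theory [14, Theorem IV.9.1 and Lemma II.3.3]. Interior regularity follows by differentiating the equation in space.

**(F3)** For $\frac12\le t-s\le1$, the kernel of $Q^G_{s,t}$ is bounded above by $C(a)$. For $F\subset G$ compact, it is bounded below on $F\times F$ by some $c(a,G,F)>0$ [1]. The transposed kernel belongs to the time reversed adjoint operator, which is again $\frac12\Delta$ plus lower order terms bounded in terms of $a$.

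**Lemma 2.1** *Fix $v\in\mathcal R$, $T$ and $a$, and put $D_\delta=\{H_v<1+\delta\}$ for $\delta\in\mathbb R$. Then*
$$\omega(\delta)\overset{\rm def.}{=}\sup_{|z|\le a}\big\|Q^{D_\delta}_{0,T}1-Q^{D_{-\delta}}_{0,T}1\big\|\longrightarrow0\qquad\text{as }\delta\downarrow0.$$

**Proof:** This is trivial for $v\in\mathcal R_0$. Otherwise $D_{\pm\delta}$ are smooth for small $\delta$. Hence the $P_x$-probability of staying in $D_\delta$ but not in $D_{-\delta}$ during $[0,T]$ is continuous in $x\in E$.

As $\delta\downarrow0$, it decreases to the probability of touching $\partial D_0$ without leaving $\overline{D_0}$. The latter is zero: Brownian motion leaves $\overline{D_0}$ immediately from a boundary point, and it is almost surely not on the boundary at time $T$. Dini's theorem and (F1) finish the proof. ∎

### 2.2 Asymptotic Stability

**Lemma 2.2** *Let $\mathcal K\subset\mathcal R$ be compact and $a<\infty$. There is $C$ such that, for $v\in\mathcal K$ and any window of length $3$ with $|z|\le a$, the kernel $r$ of $R^{D(v)}_{t_0,t_0+3}$ satisfies*
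$$C^{-1}\phi(x)\phi(x')\le r(x,x')\le C\phi(x)\phi(x')\quad\text{on }D(v)^2,\qquad\phi=1-H_v.$$

**Proof:** By (2) it is enough to treat $Q_{0,3}=Q^{D(v)}_{0,3}$. On $\mathcal K\cap\mathcal R_0$ the claim follows from (F3).

On $\mathcal K\cap\mathcal R_1$, the gradient $|\nabla\phi|$ is uniformly bounded below near $\{\phi=0\}$. Since $L^z(\phi^2)=2\phi L^z\phi+|\nabla\phi|^2$, we can choose $M$, and then $\varepsilon\le\min(\frac16,\frac1{2M})$, such that
$$L^z(\phi-M\phi^2)\le-1,\qquad L^z(\phi+M\phi^2)\ge0\qquad\text{on }\{0\le\phi\le\varepsilon\}.$$
Extend $z$ by a constant. Start $X$ at a point $x$ of $\{0<\phi<\varepsilon\}$, let $\tau$ be the exit time from this set, and put $p=\mathbb P(\phi(X_\tau)=\varepsilon)$. Optional stopping gives
$$\mathbb E\tau+\varepsilon p/2\le\phi(x)\le2\varepsilon p.$$
The probability of staying in $D(v)$ up to time $1$ is therefore at most $\mathbb E\tau+p\le C\phi(x)$. Also
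$$\mathbb P\left(\phi(X_\tau)=\varepsilon,\ \tau\le\tfrac12\right)\ge p-2\,\mathbb E\tau\ge\phi(x).$$
With $F=\{\phi\ge\varepsilon\}$, the strong Markov property and (F3) yield
$$Q_{0,1}1\le C\phi,\qquad Q_{0,1}1_F\ge c\,\phi\qquad\text{on }D(v).$$
The constants are uniform over $\mathcal K$. Indeed, for $v$ near $v_0$,
$$F\subset\{H_{v_0}\le1-\varepsilon/2\}\subset\{H_{v_0}<1-\varepsilon/4\}\subset D(v),$$
and the third set is a fixed domain.

The same two bounds hold for the adjoint of $Q_{2,3}$. The kernel of $Q_{1,2}$ is bounded above everywhere and bounded below on $F\times F$. Composing the three kernels proves the lemma. ∎

Given a path $y$ and a time $t$, let $a_k$ be the diameter of $y([t-k,t-k+1]\cap\mathbb R_+)$, the empty set having diameter $0$. We call $y$ *$A$-tame at $t$* when the following holds.

$(\mathcal T)_A$ ***For every $n\ge1$, $\ \sum_{k\le n}a_k^4\le A^4n$.***

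In that case
$$a_k\le Ak^{1/4},\qquad\sum_{k\le n}a_k^2\le A^2n,\qquad\sum_{k\le n}a_k\le An.\tag{3}$$
Furthermore $y$ is $A(1+j)^{1/4}$-tame at $t-j$, for each integer $0\le j\le t$.

**Proposition 2.3** *Let $\mathcal K\subset\mathcal R$ be compact and $A<\infty$. There are $C,\gamma>0$ such that, if $y$ is $A$-tame at $t$, $v\in\mathcal K$, and $T\le t$ is a multiple of $6$, then*
$$\big\|\Phi^{D(v)}_{t-T,t}(\mu)-\Phi^{D(v)}_{t-T,t}(\nu)\big\|_{\rm tv}\le Ce^{-\gamma T}$$
*for all probabilities $\mu,\nu$ charging $D(v)$.*

**Proof:** We use Hilbert's projective metric, as in [2]. Cut $[t-T,t]$ into windows of length $3$. By (3), at least $T/6$ of them have $|z|\le6A$. By Lemma 2.2, each of the corresponding kernels has an image of projective diameter at most $4\log C$. Birkhoff's theorem [5] says that such a kernel contracts the metric by the factor $\tanh(\log C)$, and that the other kernels do not expand it. Finally, on probabilities the metric dominates a multiple of the total variation distance. ∎

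Taking $v=0$ gives the exponential stability of the optimal filter itself.

## 3 Asymptotic Behavior of the Particle System

This section is devoted to the following pathwise statement.

**Theorem 3.1** *Fix $A<\infty$. For each $N$, let $y^N$ be a continuous path starting at $0$ which is $A$-tame at a time $t_N$. Assume that $t_N\to\infty$ and that*
$$v_N\overset{\rm def.}{=}y^N_{t_N}/\log N\longrightarrow v\in\mathcal R.$$
*Then, for arbitrary initial configurations and every $f\in C(E)$,*
$$\pi^N_{t_N}(f)-\pi_{t_N}^{D(v_N)}(f)\longrightarrow0\qquad\text{in probability.}$$

The proof applies without change along subsequences of $N$. We drop the superscript from $y^N$.

### 3.1 A Family of Martingales

Consider a window for which $y_{t_0}/\lambda$ lies in a fixed compact set $\mathcal K$, and for which $a\le\lambda^{1/3}$. For every constant $K$ we then have
$$\Theta_K\overset{\rm def.}{=}e^{K(1+a^2)}=N^{o(1)}.$$
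In Lemmas 3.2 to 3.4, probabilities are conditional on the configuration at time $t_0$. All estimates there, including the meaning of "$N$ large", are uniform over that configuration and over such windows.

Put $H=H_{y_{t_0}/\lambda}$ and
$$m_s=\exp\int_0^s\eta^N_{t_0+r}(V^{y_{t_0+r}})\,dr,\qquad w_s(x)=m_sN^{H(x)-1}.$$
We give the mass $w_s(x)$ to a particle at $x$, and set
$$\rho_s=\sum_iw_s(\xi^i_{t_0+s})\,\delta_{\xi^i_{t_0+s}},\qquad Z_s=\rho_s(1).$$
Then
$$m_s=\rho_s(N^{-H})\le Z_s,\qquad\pi^N_{t_0+s}(f)=\frac{\rho_s(e^{z_s\cdot h}f)}{\rho_s(e^{z_s\cdot h})}.\tag{4}$$

These formulae explain the barrier. If $Z_s$ and $m_s$ agree up to a factor $N^{o(1)}$, a particle below level $H=1$ has negligible mass, while a particle above it would outweigh the whole system. The difficulty is to show that they do agree, and that the mass does not accumulate near the barrier.

**Lemma 3.2** *For $f\in C^{1,2}([0,T]\times E)$, the process*
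$$M_s=\rho_s(f_s)-\rho_0(f_0)-\int_0^s\rho_r\big((\partial_r+\mathcal A^{z_r})f_r\big)\,dr$$
*is a martingale, and*
$$d\langle M\rangle_s\le C\lambda^2\rho_s\big(w_s(f_s^2+|\nabla f_s|^2)\big)\,ds.\tag{5}$$
*Moreover $e^{-C(1+a^2)s}Z_s$ is a supermartingale and, for Borel sets $G$,*
$$\mathbb E\,\rho_1(G)\le\Theta_C\operatorname{vol}(G)^{1/2}Z_0.\tag{6}$$

**Proof:** By $(\mathcal W)$, selection contributes $\eta^N(V^yF)-\eta^N(V^y)\eta^N(F)$ to the drift of $\eta^N(F)$. So $m_s\eta^N(F)$ has drift $m_s\eta^N(\mathcal A^yF)$. Take $F=N^Hf$. By (1),
$$\mathcal A^{y_{t_0+s}}(N^Hf)=N^H\mathcal A^{z_s}f,$$
which gives the martingale.

The continuous part of its bracket has density $\sum_i\big(w_s^2|\nabla f+\lambda f\nabla H|^2\big)(\xi^i)$. A jump of $i$ onto $j$ changes $\rho_s(f)$ by $(w_sf)(\xi^j)-(w_sf)(\xi^i)$. The jump part therefore has density at most $4\|W^y\|\sum_i(w_sf)^2(\xi^i)$. As $\|W^y\|\le C\lambda^2$, we get (5).

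The choice $f=1$ gives the supermartingale. The choice $f_s=Q^E_{s,1}g$, with $g$ smooth, gives $\mathbb E\rho_1=\rho_0Q^E_{0,1}$. Then (6) follows from (F1), since the heat kernel at time $1$ is bounded. ∎

### 3.2 Transport of Mass

The next lemma says that $m$ cannot drop much, and that mass carried by many particles reaches the bottom of the well.

**Lemma 3.3** *Assume $\mathcal K\subset\mathcal S$. Fix an integer $T\ge2$ and $\delta\in(0,\frac14]$. There are $K,\kappa>0$ such that, for $N$ large, the following two properties hold with probability at least $1-N^{-\kappa}$. For all real $0\le s\le t\le T$,*
$$m_s\le N^\delta m_t.\tag{7}$$
*For all integers $0\le s<t\le T$ and all bounded Borel $g\ge0$,*
$$\rho_s(g)\le N^{\delta-1}\,\|N^Hg\|\,m_t+\Theta_K\|g\|\,\rho_t(H\le\delta).\tag{8}$$

**Proof:** Put $\varepsilon=\delta/8$. Choose $r$ smaller than the injectivity radius, such that every $H_v$, $v\in\mathcal K$, oscillates by at most $\varepsilon$ on balls of radius $r$. Cover $E$ by balls $B_j=B(x_j,r/2)$, $1\le j\le n$.

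By $(\mathcal S)$, for each $v\in\mathcal K$ and each $j$, a smooth path joins $x_j$ to $\{H_v<\varepsilon\}$ inside $\{H_v<H_v(x_j)+\varepsilon\}$. These requirements are open in $v$, so finitely many such descending paths serve all of $\mathcal K$. For each pair of integers $s<t$, parametrize each of them smoothly on $[0,T]$ so that it is traversed during $[s,t]$. Add the constant paths at the points $x_j$. This defines a finite family of curves.

*Step 1: the mass of a moving ball.* For a curve $\gamma$ of the family, let
$$u_s(x)=1-d(x,\gamma_s)^2/r^2,\qquad f=(u_+)^3,\qquad U_s=\rho_s(f_s),\qquad\bar w_s=\sup_{B(\gamma_s,r)}w_s.$$
The function $f$ is $C^{1,2}$ and satisfies $0\le f\le1$ and $f^2+|\nabla f|^2\le Cf$. It is at least $\frac13$ on $B(\gamma_s,r/2)$. On $\{u>0\}$, Young's inequality applied to the drift term gives
$$\begin{aligned}(\partial_s+\mathcal A^{z_s})f&=3u|\nabla u|^2+3u^2(\partial_su+L^{z_s}u)+V^{z_s}u^3\\&\ge2u|\nabla u|^2-Cu^2-C(1+a^2)u^3.\end{aligned}$$
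Now $2u|\nabla u|^2=8(u-u^2)/r^2$, and any fixed multiple of $u^2$ is at most $8u/r^2+C'u^3$ for a suitable $C'$. Hence the drift of $U$ is at least $-C(1+a^2)U$.

By (5), the martingale part $M$ of $U$ satisfies $d\langle M\rangle_s\le C\lambda^2\bar w_sU_s\,ds$, and its jumps are bounded by $\bar w_s$. Consider
$$\widetilde M_t=\int_0^t1_{\{U_{s-}\ge N^\varepsilon\bar w_s\}}\frac{dM_s}{U_{s-}}.$$
Its jumps are bounded by $N^{-\varepsilon}$, and $\langle\widetilde M\rangle_T\le C\lambda^2N^{-\varepsilon}$. By the inequalities of Doob and Markov, with probability at least $1-N^{-\varepsilon/2}$ we have, for all curves of the family,
$$2\sup_{[0,T]}|\widetilde M|+[\widetilde M]_T\le1.$$
The rest of the proof takes place on this event.

Suppose that $U\ge N^\varepsilon\bar w$ on $[s,t)$. Itô's formula for $\log U$, with $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, gives $U_t\ge U_s/\Theta$, where $\Theta=\Theta_{K'}$ for some constant $K'$. This holds simultaneously for all such intervals: one argues first with rational $s$, and then uses right continuity.

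If $U_s>2\Theta N^\varepsilon\max_{[s,t]}\bar w$, this bound prevents $U$ from falling below $N^\varepsilon\bar w$ during $[s,t]$, and so it holds at time $t$. Consequently, for all $0\le s\le t\le T$,
$$U_s\le2\Theta N^\varepsilon\max_{[s,t]}\bar w+\Theta\,U_t.\tag{9}$$

*Step 2: proof of (7).* Fix $t$, and let $s$ maximize $m$ on $[0,t]$. At time $s$, some ball $B_j$ contains at least $N/n$ particles. For the constant curve at $x_j$,
$$U_s\ge\frac{m_s}{3n}N^{H(x_j)-\varepsilon},\qquad\max_{[s,t]}\bar w\le m_sN^{H(x_j)+\varepsilon-1},\qquad U_t\le m_tN^{H(x_j)+\varepsilon}.$$
So (9) gives $m_s/(3n)\le2\Theta N^{3\varepsilon-1}m_s+\Theta N^{2\varepsilon}m_t$. For $N$ large this implies
$$\max_{[0,t]}m\le N^{3\varepsilon}m_t.$$

*Step 3: proof of (8).* Use the descending curve from $x_j$ traversed during $[s,t]$. By Step 2, $\max_{[s,t]}\bar w\le m_tN^{H(x_j)+5\varepsilon-1}$. Also $U_t\le\rho_t(H\le2\varepsilon)$. Thus (9) gives
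$$\rho_s(B_j)\le6\Theta N^{H(x_j)+6\varepsilon-1}m_t+3\Theta\,\rho_t(H\le\delta).$$
On $B_j$, the function $g$ is bounded both by $N^{\varepsilon-H(x_j)}\|N^Hg\|$ and by $\|g\|$. Sum over $j$, and note that $6n\Theta N^{7\varepsilon}\le N^\delta$ for $N$ large. ∎

### 3.3 A Contraction Inequality

We measure the lack of mass in the interior of the well by
$$\Lambda_t=\frac1{\pi^N_t(\psi_t)},\qquad\psi_t=1_{\{H\le1/2\}}+N^{-H}\quad\text{with }H=H_{y_t/\lambda}.$$
Every configuration satisfies $\Lambda_t\le N^{\max H}$.

In a window, put $J=\rho_0(\psi_{t_0})$, so that $\Lambda_{t_0}=Z_0/J$. We have $\|\psi_{t_0}\|\le2$ and $\|N^H\psi_{t_0}\|\le2N^{1/2}$. On the event of Lemma 3.3, inequality (8) therefore gives
$$J\le2N^{-1/4}m_t+2\Theta_K\,\rho_t(H\le\delta),\qquad t=1,2.\tag{10}$$
Since $\rho_1(H\le\delta)\le N^\delta m_1$, it follows that, for $N$ large,
$$J\le N^{2\delta}m_1.\tag{11}$$

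**Lemma 3.4** *Assume $\mathcal K\subset\mathcal S$ and $T=2$. There is a constant $K_0$ with the following property. For every $\varepsilon>0$ there are $K,\kappa>0$ such that, for $N$ large, some event $\Omega$ of probability at least $1-N^{-\kappa}$, determined by the particles during the window, satisfies*
$$\mathbb E\left[\Lambda_{t_0+2}\,;\,\Omega\right]\le\varepsilon\,\Theta_{K_0}\Lambda_{t_0}+\Theta_K.$$

**Proof:** In this proof the constants $C$ do not depend on $\varepsilon$. Level sets have zero volume and $\mathcal K$ is compact. We can therefore choose $\delta\le\frac14$ such that
$$\operatorname{vol}(|H_v-\ell|\le4\delta)\le\varepsilon^2\qquad\text{for all }v\in\mathcal K,\ \ell\in\mathbb R.$$
Let $\Omega$ be the event on which $Z_1\le N^\delta Z_0$ and the conclusions of Lemma 3.3 hold both for $\delta$ and for $\frac14$. By Lemmas 3.2 and 3.3, it has the required probability.

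Write $\Lambda=\Lambda_{t_0}$ and $J'=m_2+\rho_2(H\le\frac14)$. On $\Omega$, inequality (10) with parameter $\frac14$ gives
$$J\le\Theta_CJ'.\tag{12}$$
Define the level $\ell$ by $N^{\ell-1}=\Lambda$. It is determined by the initial configuration of the window. We split the mass at time $1$ into three parts.

*Above the level $\ell+4\delta$.* By (11), a particle there would have mass at least
$$m_1\Lambda N^{4\delta}\ge N^{2\delta}Z_0>Z_1.$$
So on $\Omega$ there is no such particle.

*Below the level $\ell-4\delta$.* Inequality (8) between times $1$ and $2$ gives, on $\Omega$,
$$\rho_1(H<\ell-4\delta)\le N^{-3\delta}\Lambda\,m_2+\Theta_K\,\rho_2(H\le\delta)\le(N^{-3\delta}\Lambda+\Theta_K)J'.$$

*In between.* The mass $I=\rho_1(|H-\ell|\le4\delta)$ satisfies $\mathbb EI\le\varepsilon\,\Theta_CZ_0$, by (6).

Together with (12), these bounds show that, on $\Omega$,
$$\frac{Z_1}{J'}\le\zeta\overset{\rm def.}{=}N^{-3\delta}\Lambda+\Theta_K+\Theta_C\frac IJ.$$
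The variable $\zeta$ is determined at time $1$. For $N$ large, $\mathbb E\zeta\le\varepsilon\,\Theta_C\Lambda+\Theta_K$.

It remains to pass from $H$ to $H'=H_{y_{t_0+2}/\lambda}$. We have $\lambda\|H'-H\|\le Ca$. For $N$ large this gives
$$\psi_{t_0+2}\ge e^{-Ca}\left(1_{\{H\le1/4\}}+N^{-H}\right).$$
By (4), on $\Omega$,
$$\Lambda_{t_0+2}\le\Theta_C\frac{Z_2}{J'}\le\Theta_C\frac{Z_2}{Z_1}\,\zeta.$$
Given the past at time $1$, the ratio $Z_2/Z_1$ has mean at most $\Theta_C$. Taking expectations and enlarging $K$ completes the proof. ∎

**Proposition 3.5** *Under the assumptions of Theorem 3.1, if $v\in\mathcal R_1$, then the sequence $\Lambda_{t_N}$ is bounded in probability.*

**Proof:** Write $t=t_N$, and let $\mathcal K\subset\mathcal S$ be a closed ball of positive radius centered at $v$. By (3), $|y_t|\le A(t+1)$. As $v\ne0$, we get $\liminf t/\lambda>0$.

Fix $\theta>0$ small and put $n=\lceil\theta\lambda\rceil$. For $N$ large we have $2n\le t$ and, by (3) again, $y_s/\lambda\in\mathcal K$ for all $s\in[t-2n,t]$.

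On the window $[t-2k,t-2k+2]$, the increments of $y$ are bounded by $\alpha_k=a_{2k-1}+a_{2k}$. By (3),
$$\alpha_k^2\le6A^2\sqrt k,\qquad\sum_{j\le k}\alpha_j^2\le4A^2k.$$
In particular $\alpha_k\le\lambda^{1/3}$ for $k\le n$ and $N$ large.

Apply Lemma 3.4 successively on these $n$ windows, using the Markov property. At the start, $\Lambda_{t-2n}\le N^{C_1}$ with $C_1=\max_{v'\in\mathcal K}\|H_{v'}\|$. Let $\Omega_N$ be the intersection of the $n$ events, and put $\varrho=\varepsilon e^{K_0(1+4A^2)}$. Then $\mathbb P(\Omega_N)\ge1-nN^{-\kappa}\to1$, and
$$\mathbb E[\Lambda_t\,;\,\Omega_N]\le\varrho^nN^{C_1}+\sum_{k\ge1}\varrho^{k-1}e^{K(1+6A^2\sqrt k)}.$$
Since $K_0$ does not depend on $\varepsilon$, we may choose $\varepsilon$ so that $\varrho\le e^{-C_1/\theta}$. The first term is then at most $1$, and the series converges. ∎

### 3.4 Identification of the Limit

We keep the notation $D_\delta=\{H_v<1+\delta\}$, and write $D=D(v)$.

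**Lemma 3.6** *Consider a sequence of windows with $T$ and $a$ fixed and with $y_{t_0}/\lambda\to v\in\mathcal R$. Assume that, for each $\delta>0$, with probability tending to $1$ all particles stay in $D_\delta$ throughout the window. Then, for $f\in C(E)$,*
$$\mathcal E_N(f)\overset{\rm def.}{=}\frac{\rho_T(f)-\rho_0(Q^D_{0,T}f)}{Z_0}\longrightarrow0\qquad\text{in probability.}$$

**Proof:** By Lemma 3.2, $Z^*=\sup_{s\le T}Z_s/Z_0$ is bounded in probability.

*Lower bound.* First let $f\in C_c^\infty(D)$ be nonnegative, and put $u_s=Q^D_{s,T}f$. Take a convex $C^2$ function $\chi$ with $\chi=0$ on $[0,\varepsilon]$ and $\chi'=1$ on $[2\varepsilon,\infty)$.

By (F2), $\chi(u)$ is $C^{1,2}$ on $[0,T]\times E$, and it is bounded together with its gradient. It is supported in $D_{-3\delta}$ for some $\delta>0$ independent of $N$. Moreover
$$(\partial_s+\mathcal A^{z_s})\chi(u)=\tfrac12\chi''(u)|\nabla u|^2+V^{z_s}\big(\chi(u)-u\chi'(u)\big)\ge-C\varepsilon.$$
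Let $M$ be the martingale associated with $\chi(u)$. Since $u-2\varepsilon\le\chi(u)\le u$,
$$\mathcal E_N(f)\ge-C\varepsilon Z^*+M_T/Z_0.$$
For $N$ large, $w_s\le N^{-2\delta}Z_s$ on $D_{-3\delta}$. By (5),
$$\langle M\rangle_T/Z_0^2\le C\lambda^2N^{-2\delta}(Z^*)^2,$$
so $M_T/Z_0\to0$ in probability. As $\varepsilon$ is arbitrary, the negative part $\mathcal E_N(f)^-$ tends to $0$ in probability.

This conclusion extends to every continuous $f\ge0$. Indeed, by (F1) we can find $g\in C_c^\infty(D)$ with $0\le g\le f$ and $\|Q^D_{0,T}(f-g)\|$ arbitrarily small, uniformly in $z$.

*Upper bound.* Let $\delta>0$ be small, and let $\sigma$ be the first time at which some particle is outside $D_\delta$. Take $g\in C_c^\infty(D_{2\delta})$ with $0\le g\le1$ and $g=1$ near $\overline{D_\delta}$. Apply Lemma 3.2 to $g\,Q^{D_{2\delta}}_{s,T}g$. The drift vanishes before $\sigma$, so
$$\mathbb E\left[Z_T1_{\{\sigma>T\}}\mid\xi_{t_0}\right]\le\rho_0(Q^{D_{2\delta}}_{0,T}1)\le\rho_0(Q^D_{0,T}1)+\omega(2\delta)Z_0.$$
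We know that $\mathbb P(\sigma>T)\to1$, and that the bounded variables $\mathcal E_N(1)^-$ tend to $0$. Hence
$$\limsup_N\mathbb E\left[\mathcal E_N(1)^+;\,\sigma>T\right]\le\omega(2\delta).$$
By Lemma 2.1, $\mathcal E_N(1)\to0$ in probability. For a general $f$, apply the lower bound to $\|f\|+f$ and to $\|f\|-f$. ∎

**Proof of Theorem 3.1:** Write $t=t_N$, and fix a multiple $T$ of $6$. We claim that:

(a) the window $[t-T,t]$ satisfies the hypothesis of Lemma 3.6;

(b) in this window, $Z_0/\rho_0(Q^D_{0,T}1)$ is bounded in probability.

Both claims are obvious if $v\in\mathcal R_0$. Let $v\in\mathcal R_1$. Proposition 3.5 then also applies at the times $t-T-1$ and $t-T$, with a larger constant $A$.

For (a), work in the longer window $[t-T-1,t]$. By (7) and (11), with probability tending to $1$ we have $m_s\ge N^{-3\delta}J$ for all $s\in[1,T+1]$. A particle at $x$ has mass $m_sN^{H(x)-1}\le Z_s$. Therefore, at all these times and for all particles,
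$$N^{H(x)-1}\le N^{3\delta}\,\Lambda_{t-T-1}\sup_{s\le T+1}\frac{Z_s}{Z_0}.$$
The last two factors are bounded in probability, and $H\to H_v$ uniformly. So with probability tending to $1$, all particles stay in $D_{5\delta}$ during $[t-T,t]$. This proves (a).

For (b), return to the window $[t-T,t]$. By the definition of $\Lambda$,
$$2\,\pi^N_{t-T}(H\le\tfrac12)\ge\Lambda_{t-T}^{-1}-N^{-1/2}.$$
By (F1), $Q^D_{0,T}1$ is bounded below on $\{H_v\le\frac34\}$. This proves (b).

The functions $e^{z_T\cdot h}f$ stay in a compact subset of $C(E)$, so Lemma 3.6 applies to them as well. For every $\delta>0$ we eventually have $D_{-\delta}\subset D(v_N)\subset D_\delta$. By Lemma 2.1 we may therefore replace $D$ by $D(v_N)$. From (2), (4) and (b) we obtain
$$\pi^N_t(f)-\Phi^{D(v_N)}_{t-T,t}(\pi^N_{t-T})(f)\longrightarrow0\qquad\text{in probability.}$$
By Proposition 2.3, the second term is within $C\|f\|e^{-\gamma T}$ of $\pi_t^{D(v_N)}(f)$. Since $T$ is arbitrary, the theorem follows. ∎

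## 4 Applications to Non Linear Filtering

We now take $y=Y$ and independent initial particles with law $\eta_0$. Expectations are taken over both the observations and the particles.

### 4.1 Averaged Results

The diameter $a_k$ is at most $\|h\|$ plus the corresponding diameter for the noise $\beta$. Thus $(a_k)$ is dominated by an i.i.d. sequence with a finite fourth moment, whose law does not depend on $t$. The maximal ergodic inequality gives
$$\sup_{t\ge0}\mathbb P(Y\text{ is not }A\text{-tame at }t)\le CA^{-4}.\tag{13}$$

**Theorem 4.1** *For every compact set $\mathcal K\subset\mathcal R$ and every $f\in C(E)$,*
$$\lim_{N\to\infty}\ \sup_{t\ge0}\ \mathbb E\left[\Big|\pi^N_t(f)-\pi_t^{D(Y_t/\log N)}(f)\Big|\ ;\ \frac{Y_t}{\log N}\in\mathcal K\right]=0.$$

**Proof:** By (13) we may restrict to $A$-tame paths. It then suffices to show that the conditional mean error tends to $0$ along any sequence $(y^N,t_N)$ of $A$-tame paths and times with $y^N_{t_N}/\lambda\in\mathcal K$. Passing to a subsequence, we may assume that $y^N_{t_N}/\lambda$ converges, and that $t_N$ either tends to infinity or is bounded.

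The first case is Theorem 3.1. In the second, $y^N$ is bounded on $[0,t_N]$, so the domain is $E$ for $N$ large. Use the window $[0,t_N]$, in which $H=0$ and $w_s\le C/N$. For smooth $g$, Lemma 3.2 applied to $Q^E_{s,t_N}g$ and the independence of the initial particles give
$$\mathbb E\big|\rho_{t_N}(g)-\eta_0Q^E_{0,t_N}g\big|^2\le C\lambda^2/N.$$
We conclude by (2), (4) and the density of smooth functions. ∎

### 4.2 The Threshold

Let $d_W$ be the Kantorovich distance, that is, the supremum of $|\mu(f)-\nu(f)|$ over $1$-Lipschitz functions $f$. The next result does not use condition $(\mathcal S)$.

**Theorem 4.2** *Let $\varepsilon\in(0,1)$.*

*(i) Below the threshold,*
$$\lim_{N\to\infty}\sup_{t\ge0}\mathbb E\left[d_W(\pi^N_t,\pi_t)\ ;\ \operatorname{osc}(Y_t\cdot h)\le(1-\varepsilon)\log N\right]=0.$$

*(ii) Above the threshold, for each $p>0$ there is $c>0$ such that, for $N$ large,*
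$$\sup_{t\ge0}\mathbb P\left(d_W(\pi^N_t,\pi_t)\le c,\ \ \operatorname{osc}(Y_t\cdot h)\ge(1+\varepsilon)\log N\right)\le p.$$

*In particular,*
$$\liminf_{N\to\infty}\ \liminf_{t\to\infty}\ \mathbb E\,d_W(\pi^N_t,\pi_t)>0.$$

**Proof:** By our assumption on $h$, the map $v\mapsto\operatorname{osc}(v\cdot h)$ is a norm. Its closed ball of radius $1-\varepsilon$ is a compact subset of $\mathcal R_0$. So (i) follows from Theorem 4.1 and the Arzelà-Ascoli theorem.

Part (ii) is elementary and uses only the form of the weights. Times $t<3$ contribute a probability tending to $0$. For $t\ge3$, Lemma 2.2 with $v=0$ and (13) show that, with probability at least $1-p$, the density of $\pi_t$ is bounded below by a positive constant depending only on $p$.

We have $\|\nabla(y\cdot h)\|\le C\operatorname{osc}(y\cdot h)$. Let $G_-$ and $G_+$ be the balls of a small radius $r=r(\varepsilon)$ around a minimizer $x_-$ and a maximizer $x_+$ of $Y_t\cdot h$. Above the threshold,
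$$\inf_{G_+}Y_t\cdot h-\sup_{G_-}Y_t\cdot h\ge(1+\varepsilon/2)\log N.$$
If $G_+$ contains no particle, then $\pi^N_t(G_+)=0$. Otherwise $\pi^N_t(G_-)\le N^{-\varepsilon/2}$. Testing against $(r-d(\cdot,x_\pm))_+$ proves (ii).

Finally, given the signal, $Y_t$ is Gaussian with covariance $tI$. Hence $\operatorname{osc}(Y_t\cdot h)\to\infty$ in probability as $t\to\infty$, and the last assertion follows from (ii). ∎

**Remarks 4.3:**

- Let $\bar h$ be the mean of $h$ under the invariant law of the signal. Then $Y_t/t\to\bar h$. If $\bar h\neq0$, the scheme is consistent at time $s\log N$ for $s<1/\operatorname{osc}(\bar h\cdot h)$, and inconsistent for $s>1/\operatorname{osc}(\bar h\cdot h)$. The population size needed at time $t$ is thus exponential in $t$, with exact exponent $\operatorname{osc}(\bar h\cdot h)$.

- For $v\in\mathcal R_1$ and $t\ge3$, Lemma 2.2 shows that the density of $\pi^{D(v)}_t$ is comparable to $(1-H_v)_+$. It vanishes on the barrier, so this measure is not the restriction of $\pi_t$ to $D(v)$. The density is also uniformly bounded along $A$-tame paths. Hence, in Theorem 4.1 with $\mathcal K\subset\mathcal R_1$, the largest normalized weight tends to $0$ in probability. The usual effective sample size tends to infinity although the estimate is wrong.

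- Neither the threshold nor the limit depends on the selection rate within the class $(\mathcal W)$.

- We obtain no rate of convergence. We do not identify the limit beyond the threshold when $(\mathcal S)$ fails, when $1$ is a critical level, or when $|Y_t|/\log N\to\infty$. Theorem 4.2 (ii) still gives inconsistency in these cases.

### 4.3 The Phase Tracking Example

In the example of section 1.2,
$$H_v(x)=|v|\big(1+\cos(x-\arg v)\big).$$
Therefore $\mathcal R_0=\{|v|<\frac12\}$ and $\mathcal R_1=\{|v|>\frac12\}$. For $v\in\mathcal R_1$, the set $D(v)$ is the arc with center $\arg v+\pi$ and half-length $\arccos(1-1/|v|)$.

The stationary autocovariance of $h(S)$ at lag $r$ is $\frac12e^{-|r|/2}I$, whose integral over $\mathbb R$ is $2I$. By the central limit theorem for additive functionals, $Y_t/\sqrt t$ converges in law to $\mathcal N(0,3I)$. At time $t=s(\log N)^2$, the vector $Y_t/\log N$ thus converges in law to $\mathcal N(0,3sI)$.

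This law gives full mass to the open set $\mathcal R$. Theorem 4.1 therefore yields, with no restriction on the observations,
$$\mathbb E\left|\pi^N_t(f)-\pi_t^{D(Y_t/\log N)}(f)\right|\longrightarrow0.$$
The same law gives $\mathcal R_1$ the mass $e^{-1/(24s)}$. This is the limiting probability that the scheme computes the filter conditioned on a proper arc.
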